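# Differential Privacy in Two-Layer Networks: Tight Test Loss Bounds for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen (2026) bounded the group-wise test loss of two-layer ReLU convolutional networks trained by differentially private stochastic gradient descent (DP-SGD) in terms of a feature-to-noise ratio $\mathcal F$. Their upper bound scales as $1/\mathcal F$, their lower bound scales as $1/\mathcal F^2$, and both assume that the loss on every test point stays above a constant. We remove this assumption and close the gap. Our upper bound applies to the last iterate of clipped mini-batch DP-SGD, at every noise level and with no polynomial relation between dimension and sample size. Its privacy term scales as $1/\mathcal F^2$ and does not grow with the width, and its generalization term decays as $1/n$. For groups whose feature is weaker than the background noise, and under a balance condition on the features, we show that: 1) once the injected noise dominates the logits, our bounds on test loss and test error are tight up to logarithmic factors; 2) the loss of a group is then inversely proportional to its frequency times its squared feature norm; and 3) a perturbation about the size of one coordinate of the background noise breaks almost every test point. We also identify a low-noise phase in which privacy costs at most logarithmic factors.

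## 1 Introduction

DP-SGD (Abadi et al., 2016) protects training data by clipping per-example gradients and adding Gaussian noise. Three costs are well documented: *1) weaker features* (Tramèr and Boneh, 2021); *2) unequal accuracy across groups* (Bagdasaryan et al., 2019); and *3) lower adversarial robustness* (Tursynbek et al., 2020).

Xu and Chen (2026) study all three in one model, a two-layer ReLU convolutional neural network (CNN) of width $m$ trained on $n$ examples. Consider a group with frequency $\gamma$, feature $\mathbf u$, clipping factor $\Lambda$ and feature-to-noise ratio (FNR) $\mathcal F$. Their main theorem bounds its test loss after $T$ steps by

$$
e^{-\Omega(\Lambda\gamma\|\mathbf u\|^2T/m)}\,\mathcal L(\mathbf W^{0})+O\Big(\frac1{\sqrt n\,\gamma\Lambda}\Big)+O\Big(\frac m{\Lambda\gamma\mathcal F}\Big). \tag{1}
$$

Their lower bound has a privacy term proportional to $\mathcal F^{-2}$, so the true order of the loss is left open. Both bounds also rest on a "non-perfect model" assumption about the trajectory, which fails almost surely (Remark 3.7). This leads to the question:

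> *What is the actual test loss of each group under DP-SGD, with no assumption on the trajectory?*

We make the following contributions.

**Matching bounds for the last iterate.** Theorem 3.3 replaces (1) by a bound whose hypotheses concern only the problem parameters. At the learning rates that Xu and Chen allow, its privacy term is smaller than theirs by a factor of at least $m$. Theorem 3.5 gives high-probability lower bounds. When noise dominates the logits, they match all three terms of our bound, including the dependence on width and clipping.

**Two-sided accounts of the side effects.** We prove a transition between a benign and a harmful phase of privacy noise. Xu and Chen illustrate a transition of this kind by simulation. In the harmful phase we determine the ratio between the losses of two groups, and we prove that adversarial examples exist.

### 1.1 Related work

**Feature learning under privacy.** Our model, the FNR and the names of the three error terms come from Xu and Chen (2026), whose lower bound anticipates the order $\mathcal F^{-2}$. Ding et al. (2025) and Shi et al. (2025) analyze unclipped full-batch noisy gradient descent with smooth variants of ReLU. They require dimension $d=\tilde\Omega(m^2n^4)$ and $d=\Omega(m^4n^2)$ respectively, and they restrict the noise or the horizon so that the accumulated noise stays small. Zhang et al. (2026) study how clipping and noise affect the memorization of long-tailed data.

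**Other risk bounds.** Wang et al. (2026) bound the time-averaged risk of clipped DP-SGD for smooth Kolmogorov–Arnold networks that stay near initialization. Their bound includes a term quadratic in the noise. Bombari et al. (2025) obtain optimal rates for private linear regression. Without privacy, Kou et al. (2023) find the test error threshold of ReLU CNNs when $d=\tilde\Omega(n^2)$. We know of no earlier matching group-wise bounds for a ReLU network trained by DP-SGD. Appendix A credits the techniques we borrow.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $x_-=\max\{-x,0\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim,\gtrsim,\asymp,O$ hide constants, and $c,c'$ are positive constants that may change between occurrences. Constants depend at most on $c_1$ in Condition 3.1. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of the logarithmic parameter $\iota$ defined there.

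## 2 Model

**Data distribution.** There are four groups $g=(i,j)\in\{1,2\}\times\{\mathrm{maj},\mathrm{min}\}$, with probabilities $\gamma_g>0$ and mutually orthogonal features $\mathbf u_g\in\mathbb R^d$. An example from group $g=(i,j)$ has label $y=i$ and two patches in random order. One patch is $\mathbf u_g$. The other is $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf H)$, where $\sigma_p>0$ and $\mathbf H$ projects onto the orthogonal complement of the features. We call this law $\mathcal D_g$. The training set consists of $n$ independent draws from $\sum_g\gamma_g\mathcal D_g$.

**Learner model.** With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$, the outputs are

$$
F_k(\mathbf W,\mathbf x)=\frac1m\sum_{r=1}^m\sum_{j=1}^2\sigma(\langle\mathbf w_{k,r},\mathbf x^{(j)}\rangle),\qquad k\in\{1,2\}.
$$

**Training objective.** The *margin* of $(\mathbf x,y)$ is $F_y-F_{3-y}$. The cross-entropy loss is $\mathcal L(\mathbf W,\mathbf x,y)=\ell(F_y-F_{3-y})$, where $\ell(z)=\log(1+e^{-z})$.

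**Differential privacy and training algorithm.** Start from $\mathbf W^0\sim\mathcal N(0,\sigma_0^2\mathbf I)$ with $\sigma_0>0$, and iterate

$$
\mathbf W^{t+1}=\mathbf W^t-\frac\eta B\sum_{l\in\mathcal B^t}\mathrm{clip}_C\big(\nabla\mathcal L(\mathbf W^t,\mathbf x_l,y_l)\big)+\eta\,\mathbf n^t .
$$

Here $\mathrm{clip}_C(\mathbf v)=\mathbf v/\max\{1,\|\mathbf v\|/C\}$. The batches $\mathcal B^t$ are uniform $B$-subsets of $[n]$ and $\mathbf n^t\sim\mathcal N(0,\sigma_n^2\mathbf I)$, all independent. By composition of Gaussian mechanisms, $T$ steps satisfy $\rho$-Gaussian differential privacy (Dong et al., 2022) with $\rho=2C\sqrt T/(B\sigma_n)$.

## 3 Test loss analysis

### 3.1 Preliminary

Let $\mathcal L_g=\mathbb E_{\mathcal D_g}\mathcal L(\mathbf W^T,\mathbf x,y)$ be the test loss of the last iterate on group $g$. Let $\mathcal R_g$ be its test error, the $\mathcal D_g$-probability of a nonpositive margin. Put

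$$
\mu_g=\|\mathbf u_g\|,\qquad \mu_*=\min_g\mu_g,\qquad R_g=\mu_g+\sigma_p\sqrt d,\qquad R=\max_gR_g .
$$

**Condition 3.1.** Fix $\delta\in(0,1)$, a constant $c_1\in(0,1]$, and a number $\iota\ge c_0\log\big(nmdT(2+\eta R^2)/\delta\big)$, where $c_0$ is a sufficiently large constant. We require:

1. $d\ge\iota^{12}$ and $m\ge\iota^4$.
2. $B\ge c_1n$.
3. $\mu_*\ge\iota^6\sigma_p$.
4. $\eta C\big(\max_g\mu_g/\sqrt m+\sigma_p\sqrt d/B\big)\le1/3$.

Items 1 and 3 ask for polylogarithmic factors more than Xu and Chen state. Item 4 is weaker than their learning rate condition. We drop their requirement $\sigma_n\le\sigma_p$ and allow any $\sigma_n\ge0$.

**Definition 3.2.**

1. The FNR is $\mathcal F_g=\mu_g/\sigma_n$ and the clipping factor is $\Lambda_g=C/R_g$. The effective clipping factor is $\bar\Lambda_g=\min\{1,\sqrt m\,\Lambda_g\}$.
2. The signal budgets without and with clipping are $S_g^0=\eta T\gamma_g\mu_g^2/m$ and $S_g=\bar\Lambda_gS_g^0$.
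3. With $\tau^2=\sigma_0^2+T\eta^2\sigma_n^2$, the logit noise levels are $\nu=\tau\sigma_p\sqrt{d/m}$ and $\nu_g=\tau R_g/\sqrt m$. We set $K=1+\nu$ and $K_g=1+\nu_g$.
4. The effective dimension is $Q_g=1+\sigma_p^2d/\mu_g^2+\sigma_p^4d/\mu_*^4$.

### 3.2 Standard test loss analysis

**Theorem 3.3 (Upper bound).** *Under Condition 3.1, with probability at least $1-\delta$, every group satisfies*

$$
\mathcal L_g\le\tilde O\big(\min\{K_g,\bar L_g\}\big),\qquad \mathcal R_g\le\tilde O(\bar L_g/K),
$$

*where*

$$
\bar L_g=\underbrace{\frac{m+\sigma_0^2R_g^2}{\eta T\gamma_g\bar\Lambda_g\mu_g^2}}_{\text{Vanishing error}}
+\underbrace{\frac{K_gQ_g}{n\gamma_g}}_{\text{Generalization error}}
+\underbrace{\frac{\eta R_g^2}{\gamma_g\bar\Lambda_g\mathcal F_g^2}}_{\text{Privacy protection error}}
\;\asymp\;\frac{K_g^2}{S_g}+\frac{K_gQ_g}{n\gamma_g}. \tag{2}
$$

The lower bounds concern groups whose feature is weaker than the noise patch.

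**Condition 3.4.** The group $g$ satisfies $n\gamma_g\ge\iota$ and $\mu_g\le\iota^{-6}\min\{\sigma_p\sqrt d,\ \mu_*^2/\sigma_p\}$.

For the group with the weakest feature, the bound by $\iota^{-6}\mu_*^2/\sigma_p$ already follows from Condition 3.1.

**Theorem 3.5 (Lower bound).** *Under Condition 3.1, with probability at least $1-\delta$, the following hold for every group that satisfies Condition 3.4.*

*(i) At every noise level, $\mathcal L_g\ge\tilde\Omega(\min\{K,K^2/S_g^0\})$.*

*(ii) If $\nu\ge\iota^2$ (the harmful phase), then*

$$
\mathcal L_g=\tilde\Theta\big(\min\{K,\bar L_g\}\big),\qquad\mathcal R_g=\tilde\Theta\big(\min\{1,\bar L_g/K\}\big).
$$

**Theorem 3.6 (Benign phase).** *Under Condition 3.1, with probability at least $1-\delta$, every group with $\nu_g\le\iota^{-1/2}$, $S_g\ge\iota^4$ and $n\gamma_g\ge\iota^8Q_g$ satisfies*

$$
\mathcal L_g\le\tilde O(1/S_g^0),\qquad\mathcal R_g\le O(e^{-\iota}).
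$$

Under Condition 3.4, Theorem 3.5(i) matches this loss bound, and it applies even when $\sigma_n=0$. In the benign phase, noise and clipping therefore cost at most logarithmic factors.

Appendix A outlines the proofs and Appendix B gives them in full. We now compare (2) with (1). We take $\Lambda_g\le1$, since Xu and Chen use $\Lambda_g$ as a lower bound on a multiplier that is at most one.

**Privacy protection error.** Their learning rate satisfies $\eta\le1/(\sqrt d\,\sigma_nR)$. Our privacy term is then at most

$$
\frac m{\Lambda_g\gamma_g\mathcal F_g}\cdot\frac1m\Big(\frac1{\sqrt d}+\frac{\sigma_p}{\mu_g}\Big).
$$

At fixed $\eta$, it decays quadratically in the FNR.

**Generalization error.** The last display in their proof of (1) has a privacy term with an extra factor $\sigma_p\sqrt d/\mu_g$. It yields (1) for all groups when $\mu_*\gtrsim\sigma_p\sqrt d$. In that range $Q_g=O(1)$, and our term is $K_g/(n\gamma_g)$ in place of $1/(\sqrt n\gamma_g\Lambda_g)$. Theorem 3.5(ii) shows that the factors $K_g$ and $Q_g$ cannot be dropped in general.

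**Vanishing error.** Our term decays as $1/T$. By Theorem 3.5(i), the exponential decay in (1) is impossible without their assumption.

**Remark 3.7.** That assumption says that $\mathcal L(\mathbf W^t,\mathbf x,y)\ge s>0$ for almost every test point, so margins are bounded above for both labels. The contribution of $\boldsymbol\xi$ to $F_1-F_2$ is continuous and positively homogeneous, so it would have to vanish identically. Its odd part is $\frac1{2m}\langle\sum_r(\mathbf w_{1,r}-\mathbf w_{2,r}),\boldsymbol\xi\rangle$. This is almost surely a nonzero function at $t=0$, and at every $t$ if $\sigma_n>0$.

### 3.3 Adversarial test loss analysis

Let $\mathcal R_g^{\rm adv}(\zeta)$ be the $\mathcal D_g$-probability that some perturbation of Euclidean norm at most $\zeta$ makes the margin nonpositive. The adversarial test loss at radius $\zeta$ is at least $(\log2)\,\mathcal R_g^{\rm adv}(\zeta)$. Xu and Chen bound the adversarial loss only from above.

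**Theorem 3.8.** *Under Condition 3.1, with probability at least $1-\delta$, the following hold.*

*(i) In the setting of Theorem 3.5(ii), $\mathcal R_g^{\rm adv}(3\sqrt\iota\,\sigma_p)\ge1-e^{-\iota}$.*

*(ii) In the setting of Theorem 3.6, $\mathcal R_g^{\rm adv}(\zeta)\le O(e^{-\iota})$ for some $\zeta=\tilde\Omega\big(\min\{\mu_*,1/(\tau\sqrt d)\}\big)$.*

Accumulated noise can thus shrink the robust radius from the feature scale $\mu_*$ to the per-coordinate noise scale $\sigma_p$, even when the clean error is small.

## 4 Understanding DP-SGD impacts

The corollaries below hold on the event of Theorem 3.5. Condition 3.4 gives $R_g\asymp\sigma_p\sqrt d$, $K_g\asymp K$ and $Q_g\asymp\sigma_p^2d/\mu_g^2$. Hence

$$
\frac{\bar L_g}K\asymp\frac K{S_g}+\frac{\sigma_p^2d}{n\gamma_g\mu_g^2}. \tag{3}
$$

### 4.1 Interpretation of disparate impact

**Corollary 4.1.** *Let $\nu\ge\iota^2$, and let $g,g'$ satisfy Condition 3.4 with $\bar L_g,\bar L_{g'}\le K$. Then $\mathcal L_g/\mathcal L_{g'}$ and $\mathcal R_g/\mathcal R_{g'}$ are both $\tilde\Theta\big(\gamma_{g'}\mu_{g'}^2/(\gamma_g\mu_g^2)\big)$.*

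*Proof.* We have $\bar\Lambda_g\asymp\bar\Lambda_{g'}$, so (3) gives $\gamma_g\mu_g^2\bar L_g\asymp\gamma_{g'}\mu_{g'}^2\bar L_{g'}$. Apply Theorem 3.5(ii). ∎

### 4.2 Privacy-utility tradeoff

**Corollary 4.2.** *Let $\nu\ge\iota^2$, and let $g$ satisfy Condition 3.4. If $\sqrt m\Lambda_g\le1$ and $\sigma_0\le\eta\sigma_n\sqrt T$, then*

$$
\mathcal R_g=\tilde\Theta\Big(\min\Big\{1,\ \Big(1+\frac1\rho\Big)\frac{\sigma_p^2d}{n\gamma_g\mu_g^2}\Big\}\Big).
$$

*Proof.* The definitions give $\nu/S_g\asymp\sigma_p^2d/(\rho n\gamma_g\mu_g^2)$. Substitute into (3). ∎

Within this regime, no choice of width, horizon or learning rate changes the order of the error at a given $\rho$. For example, take $n=B=m=d$, $T=d^2$, $\mu_g=d^{1/4}$, constant $\gamma_g$, and $\sigma_p=\sigma_n=\sigma_0=\eta=C=1$. For large $d$ all conditions hold, $\rho=2$, and $\mathcal R_g=\tilde\Theta(d^{-1/2})$.

**Leaving the harmful phase.** Suppose in addition that $n\gamma_g\min\{1,\rho\}\ge\iota^9\sigma_p^2d/\mu_g^2$. Shrink $\eta$ and $\sigma_0$ by a common factor until $\nu_g=\iota^{-1/2}$. This changes neither $\rho$ nor $\nu/S_g$, so Theorem 3.6 applies. The error falls to $O(e^{-\iota})$ at the same privacy level.

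## 5 Conclusions and future works

We bounded the group-wise test loss of DP-SGD without assumptions on its trajectory. Under Condition 3.4, the bounds are tight up to logarithmic factors in both the benign and the harmful phase. We do not claim tightness outside these phases. In particular, for $\sigma_n=0$ and few samples, Kou et al. (2023) obtain a finer test error bound in their two-feature model. We have not optimized the powers of $\iota$. Small batches and a trained second layer remain open.

## Appendix A. Overview of challenges and proof sketch

We use the signal-noise decomposition of Cao et al. (2022), with the accumulated Gaussian noise $\mathbf Z^t$ split off as in Ding et al. (2025).

**Challenge 1: The noise can dominate the logits.** We keep $\mathbf Z^t$ in the main term. For a typical realization of $\mathbf Z^t$, its logit on a fresh noise patch has Gaussian tails from above and below (Lemma B.2). The test loss is then governed by one number, the margin on the feature.

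**Challenge 2: Noise patches interfere with each other.** Without $d\gg n^2$, the interference need not be small on every example. Lemma B.4 controls it outside a small set, using the block decomposition of Candès et al. (2006) and the Rademacher–Menshov dyadic argument. Lemma B.5 shows that each example corrects its own margin, however large its interference. A perceptron-type argument (Novikoff, 1962) then bounds the total drift (Lemma B.6).

**Challenge 3: The margin is not monotone in time.** For the upper bound we argue backward from time $T$. Over $h$ steps the noise is of order $\sqrt h$, whereas a large final loss would force a drift of order $h$. For the lower bound, a coupling shows that noise at the ReLU kink cannot appreciably raise the margin (Lemma B.3(c)).

The step from clean error to adversarial error is the isoperimetric argument of Gilmer et al. (2018) and Fawzi et al. (2018).

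## Appendix B. Proof

### B.1 Preliminaries

Condition 3.1 is assumed throughout. "With high probability" means outside an event of probability $\mathrm{poly}(n,m,T,\iota)e^{-c\iota}$. Only Lemmas B.1–B.3 introduce such events. For large $c_0$ their total probability is at most $\delta$, and we work outside them. Since $\iota$ exceeds any fixed constant, a spare power of $\iota$ absorbs constants.

Besides the usual sub-Gaussian and chi-squared tail bounds, we use four standard facts.

- **(F1) Nested Chernoff bound.** Take $N\le2\max\{n,m\}$ i.i.d. points and a nested family of events. With high probability, every event in the family, of probability $P$ say, contains between $NP/2-c\iota$ and $2NP+c\iota$ of the points.
- **(F2) Gaussian isoperimetry.** If a set has standard Gaussian measure at least $\mathbb P[\mathcal N(0,1)\le a]$, its $r$-neighborhood has measure at least $\mathbb P[\mathcal N(0,1)\le a+r]$.
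- **(F3) Cramér's theorem** (Petrov, 1975, Chapter VIII). Let $Y_m$ be a standardized sum of $m$ i.i.d. copies of a fixed nondegenerate variable with an exponential moment. Then $\mathbb P[Y_m\ge x]\asymp\mathbb P[\mathcal N(0,1)\ge x]$ for $0\le x\le m^{1/6}$ and large $m$.
- **(F4) Gaussian matrices** (Vershynin, 2018, Theorem 4.6.1). A standard Gaussian $D\times k$ matrix $\mathbf G$ satisfies $\|\mathbf G^\top\mathbf G-D\mathbf I\|\lesssim\sqrt D(\sqrt k+x)+(\sqrt k+x)^2$ with probability at least $1-2e^{-x^2}$.

**Margins.** Index the $2m$ neurons by $q=(k,r)$. Given a label $y$, set $\epsilon_{q,y}=1$ if $k=y$ and $\epsilon_{q,y}=-1$ otherwise. We write $\epsilon_q$ when the label is clear. Define

$$
f_y(\mathbf W,\mathbf v)=\frac1m\sum_q\epsilon_{q,y}\,\sigma(\langle\mathbf w_q,\mathbf v\rangle),\qquad \mathbf Z^t=\mathbf W^0+\eta\sum_{s<t}\mathbf n^s .
$$

The process $\mathbf Z^t$ is independent of the data and the batches. Its entries have variance $\tau_t^2=\sigma_0^2+t\eta^2\sigma_n^2$. Let $\mathcal S_g\subseteq[n]$ index the examples of group $g=(i,j)$. For $l\in\mathcal S_g$ put

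$$
M_g^t=f_i(\mathbf W^t,\mathbf u_g),\qquad N_l^t=f_i(\mathbf W^t,\boldsymbol\xi_l),\qquad\hat N_l^t=f_i(\mathbf Z^t,\boldsymbol\xi_l).
$$

The margin of example $l$ is $M_g^t+N_l^t$. For fixed $\mathbf W,\mathbf W'$ and a fresh patch $\boldsymbol\xi$, a union bound over neurons gives

$$
|f_y(\mathbf W,\boldsymbol\xi)-f_y(\mathbf W',\boldsymbol\xi)|\lesssim\sigma_p\sqrt{\iota/m}\,\|\mathbf W-\mathbf W'\|_F\quad\text{with probability at least }1-e^{-\iota}. \tag{4}
$$

**The reference profile.** Let $\psi(x)=-\ell'(x)=1/(1+e^x)$. Let $\Phi$ be the distribution function of $\mathcal N(0,(1-1/\pi)\nu^2)$, and set

$$
\Psi(x)=\int\psi(x+z)\,d\Phi(z),\qquad\Delta_0=\nu/\iota,\qquad\Delta=1+\Delta_0 .
$$

Then $K/\iota\le\Delta\le K$, $\Psi(0)=1/2$ and $\Psi\ge\psi/2$. Write $a\approx b$ if $a\lesssim b+e^{-\iota}$ and $b\lesssim a+e^{-\iota}$. For each constant $c$, uniformly in $x$,

$$
\Phi(x+c\Delta_0)\approx\Phi(x),\qquad\Psi(x-c\Delta)\approx\Psi(x). \tag{5}
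$$

Indeed, a shift by $c\Delta_0$ changes the Gaussian density by a bounded factor on $|z|\le2\sqrt\iota\,\nu$, and the mass outside this interval is at most $e^{-\iota}$. For the second relation, use also $\psi(x-c)\le e^c\psi(x)$.

**Lemma B.1.** *With high probability, the following hold for all $0\le s\le t\le T$, all $y,q,g,l$, and every feature or training noise patch $\mathbf v$.*

- *(E1) $\sigma_p^2d/2\le\|\boldsymbol\xi_l\|^2\le2\sigma_p^2d$, $\ \|\mathbf z_q^T\|\le2\tau\sqrt d$, and $|\mathcal S_g|\lesssim n\gamma_g+\iota$.*
- *(E2) Both $|\langle\mathbf z_q^t,\mathbf v\rangle|$ and $\sqrt m\,|f_y(\mathbf Z^t,\mathbf v)|$ are $O(\sqrt\iota\,\tau_t\|\mathbf v\|)$.*
- *(E3) Both $|\langle\mathbf z_q^t-\mathbf z_q^s,\mathbf v\rangle|$ and $\sqrt m\,|f_y(\mathbf Z^t,\mathbf v)-f_y(\mathbf Z^s,\mathbf v)|$ are $O(\tau\|\mathbf v\|\sqrt{\iota(t-s)/T})$.*
- *(E4) At least $m/6$ indices $r$ satisfy both $\langle\mathbf z_{y,r}^s,\mathbf v\rangle\ge\tau_s\|\mathbf v\|/10$ and $\langle\mathbf z_{y,r}^t,\mathbf v\rangle\ge\tau_t\|\mathbf v\|/10$.*
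- *(E5) For all $x\ge0$, $\ \#\{q:|\langle\mathbf z_q^T,\mathbf u_g\rangle|\le x\}\lesssim mx/(\tau\mu_g)+\iota$.*
- *(E6) Let $\boldsymbol\Xi$ have columns $\boldsymbol\xi_l$, and let $\boldsymbol\Gamma$ be $\boldsymbol\Xi^\top\boldsymbol\Xi$ with its diagonal set to zero. For every $I\subseteq[n]$ with $|I|\le2d$, we have $\|\boldsymbol\Xi_I\|\lesssim\sigma_p\sqrt{\iota d}$ and $\|\boldsymbol\Gamma_{I,I}\|\lesssim\iota\sigma_p^2\sqrt{d|I|}$.*

*Proof.* (E1) follows from chi-squared and Chernoff bounds. For (E2) and (E3), pair neuron $(1,r)$ with $(2,r)$. Then $f_y$ and its increments are averages of $m$ independent symmetric sub-Gaussian variables.

In (E4), the two Gaussians are nonnegatively correlated. Each $r$ therefore qualifies with probability at least $\mathbb P[\mathcal N(0,1)\ge0.1]^2>1/5$, and Hoeffding's inequality applies.

(E5) is (F1). For (E6), apply (F4) with $D=d-4$, $k=|I|$ and $x=\sqrt{k\iota}$, and take a union bound over the at most $n^k$ sets of each size. Deleting the diagonal at most doubles an operator norm. ∎

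**Lemma B.2.** *With high probability, for each $g=(i,j)$ there is a set $\mathcal O_g\subseteq\mathcal S_g$ of size $O(\iota^4)$ such that, for all $x\in\mathbb R$ and $t<T$:*

*(a) $\mathbb P_{\boldsymbol\xi}[f_i(\mathbf Z^T,\boldsymbol\xi)\le x]\approx\Phi(x)$ and $\mathbb E_{\boldsymbol\xi}\,\psi(x+f_i(\mathbf Z^T,\boldsymbol\xi))\approx\Psi(x)$.*

*(b) $\sum_{l\in\mathcal B^t\cap\mathcal S_g}\psi(x+\hat N_l^T)\ge c\,n\gamma_g\Psi(x)-c'\iota$.*

*(c) $\sum_{l\in\mathcal S_g\setminus\mathcal O_g}\psi(x+\min_{s\le T}\hat N_l^s)\lesssim\iota^3n\gamma_g\Psi(x)$.*

*Proof.* Let $h_{\mathbf Z}(x)=\mathbb P_{\boldsymbol\xi}[f_i(\mathbf Z,\boldsymbol\xi)\le x]$ and $\bar h_t=\mathbb E\,h_{\mathbf Z^t}$.

*The averaged law.* The difference of the ReLUs of two independent standard Gaussians has variance $1-1/\pi$. So $f_i(\mathbf Z^t,\boldsymbol\xi)$ has the law of $\tau_t\|\boldsymbol\xi\|\sqrt{(1-1/\pi)/m}\;Y_m$, where $Y_m$ is a symmetric standardized sum independent of $\boldsymbol\xi$. Outside probability $e^{-\iota}$, replacing $\|\boldsymbol\xi\|$ by $\sigma_p\sqrt d$ changes this variable by $O(\iota\nu/\sqrt d)\le\Delta_0$. Beyond $m^{1/6}\ge\iota^{2/3}$, both tails in (F3) are below $e^{-\iota}$. Hence (F3) and (5) give $\bar h_T\approx\Phi$. A centered Gaussian of smaller variance has distribution function at most $2\Phi$, so also $\bar h_t\lesssim\Phi+e^{-\iota}$ for all $t$.

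*A typical realization.* Fix $t$ and $x$, and let $h_*(x)$ be a median of $h_{\mathbf Z^t}(x)$. By (F2), outside probability $2e^{-2\iota}$, the matrix $\mathbf Z^t$ is within distance $2\tau\sqrt\iota$ of both $\{\mathbf Z:h_{\mathbf Z}(x)\le h_*(x)\}$ and $\{\mathbf Z:h_{\mathbf Z}(x)\ge h_*(x)\}$. At this distance the bound in (4) is $O(\iota\nu/\sqrt d)\le\Delta_0$. Thus

$$
h_{\mathbf Z^t}(x-\Delta_0)-e^{-\iota}\le h_*(x)\le h_{\mathbf Z^t}(x+\Delta_0)+e^{-\iota}.
$$

Taking expectations compares $h_*$ with $\bar h_t$ in the same way. So for each fixed $x$, with high probability,

$$
\bar h_t(x-2\Delta_0)-3e^{-\iota}\le h_{\mathbf Z^t}(x)\le\bar h_t(x+2\Delta_0)+3e^{-\iota}.
$$

Apply this on a grid of spacing $\Delta_0$ in $[-\iota\nu,\iota\nu]$. Monotonicity and (5) then give $h_{\mathbf Z^T}\approx\Phi$ and $h_{\mathbf Z^t}\lesssim\Phi+e^{-\iota}$ on all of $\mathbb R$.

*Training examples.* Conditionally on the process $\mathbf Z$ and the batches, the examples are i.i.d. So (F1) gives, for all $t$ and $x$,

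$$
\#\{l\in\mathcal B^t\cap\mathcal S_g:\hat N_l^T\le x\}\ge cn\gamma_g\Phi(x)-c'\iota,\qquad\#\{l\in\mathcal S_g:\hat N_l^t\le x\}\lesssim n\gamma_g\Phi(x)+\iota .
$$

Choose $O(\iota^3)$ times so that every time is within $T/\iota^3$ of one of them. By (E3), $\hat N_l^t$ moves by $O(\Delta_0)$ over such a gap. Hence

$$
\#\{l\in\mathcal S_g:\min_s\hat N_l^s\le x\}\le c\iota^3n\gamma_g\Phi(x)+c\iota^4 .
$$

Let $\mathcal O_g$ consist of the $\min\{\lceil c\iota^4\rceil,|\mathcal S_g|\}$ examples with the smallest minima. Removing them eliminates the additive term for every $x$.

Finally, $\psi(x+z)=\mathbb P[z\le U-x]$ for a standard logistic variable $U$. Evaluating the inequalities above at $U-x$ and averaging over $U$ gives the statements about $\psi$. ∎

### B.2 Network dynamics

Let $\nabla_l^t$ be the gradient of the margin of example $l\in\mathcal S_g$. Define the *mass* of the pair $(t,l)$ and the activation indicators by

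$$
\alpha_l^t=\frac{\eta\,\mathbb 1[l\in\mathcal B^t]}{mB}\min\Big\{\psi(M_g^t+N_l^t),\frac C{\|\nabla_l^t\|}\Big\},\qquad I_{q,l}^t=\mathbb 1[\langle\mathbf w_q^t,\boldsymbol\xi_l\rangle\ge0].
$$

At step $t$, example $l$ adds $\epsilon_{q,y_l}\alpha_l^t\big(\mathbb 1[\langle\mathbf w_q^t,\mathbf u_g\rangle\ge0]\mathbf u_g+I_{q,l}^t\boldsymbol\xi_l\big)$ to neuron $q$.

If $P$ neurons are active on $\mathbf u_g$ and $P'$ on $\boldsymbol\xi_l$, then $m^2\|\nabla_l^t\|^2=P\mu_g^2+P'\|\boldsymbol\xi_l\|^2$. In particular $\|\nabla_l^t\|\le2R_g/\sqrt m$. So for $l\in\mathcal B^t$,

$$
\alpha_l^t\gtrsim\frac\eta{mn}\min\{\psi(M_g^t+N_l^t),\bar\Lambda_g\}\ge\frac{\eta\bar\Lambda_g}{mn}\psi(M_g^t+N_l^t). \tag{6}
$$

For a set $J$ of times, let $a_l(J)=\sum_{t\in J}\alpha_l^t$ and $a_{q,l}(J)=\sum_{t\in J}\alpha_l^tI_{q,l}^t$. Write $a_l^t$ and $a_{q,l}^t$ when $J=\{0,\dots,t-1\}$. Set

$$
G_g^t=\mu_g^2\sum_{l\in\mathcal S_g}a_l^t,\qquad A_g=\sum_{l\in\mathcal S_g}a_l^T,\qquad A=\sum_gA_g,\qquad X^2=\frac{\sigma_p^2d}m\sum_{q,l}(a_{q,l}^T)^2 .
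$$

By orthogonality,

$$
\langle\mathbf w_q^t,\mathbf u_g\rangle=\langle\mathbf z_q^t,\mathbf u_g\rangle+\epsilon_qD_q^t,\qquad D_q^t=\sum_{s<t}(G_g^{s+1}-G_g^s)\,\mathbb 1[\langle\mathbf w_q^s,\mathbf u_g\rangle\ge0], \tag{7}
$$

$$
\langle\mathbf w_q^t,\boldsymbol\xi_l\rangle=\langle\mathbf z_q^t,\boldsymbol\xi_l\rangle+\epsilon_q\|\boldsymbol\xi_l\|^2a_{q,l}^t+\chi_{q,l}^t,\qquad\chi_{q,l}^t=\sum_k\Gamma_{lk}\,\epsilon_{q,y_k}a_{q,k}^t. \tag{8}
$$

We measure the interference by $\chi_{q,l}=\max_{t\le T}|\chi_{q,l}^t|$ and $\chi_l=(\frac1m\sum_q\chi_{q,l}^2)^{1/2}$. By (8),

$$
\hat N_l^t-2\chi_l\le N_l^t\le\hat N_l^t+2\chi_l+2\|\boldsymbol\xi_l\|^2a_l^T. \tag{9}
$$

By (7) and (E4), $P\ge m/6$ at all times. Also $\|\nabla_l^t\|\ge\|\boldsymbol\xi_l\|/m$ whenever some $I_{q,l}^t=1$. Item 4 of Condition 3.1 therefore gives

$$
G_g^{t+1}-G_g^t\le1,\qquad\|\boldsymbol\xi_l\|^2\alpha_l^tI_{q,l}^t\le1,\qquad S_g\le T/3. \tag{10}
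$$

**Lemma B.3 (Feature margin).** *With high probability, for all $g$ and $s\le T$:*

*(a) $M_g^s\ge G_g^s/6-c\sqrt\iota\,\nu_g$.*

*(b) $M_g^s\le M_g^T-\frac16(G_g^T-G_g^s)+c\,(G_g^T+\nu_g)\sqrt{\iota(T-s)/T}$.*

*(c) $M_g^T\le M_g^s+2(G_g^T-G_g^s)+1+c\,\tau\mu_g\sqrt{\iota/m}$.*

*Proof.* Drop the index $g$ from $M$, $G$, $\mu$ and $\mathbf u$. Put $z_q^t=\langle\mathbf z_q^t,\mathbf u\rangle$ and $\mathsf F(z,D)=\frac1m\sum_q\epsilon_q\sigma(z_q+\epsilon_qD_q)$. Then $M^t=\mathsf F(z^t,D^t)$, and $\mathsf F$ is nondecreasing in each $D_q$.

Consider a step $t'<t$ and a neuron with $\epsilon_q=1$, $z_q^{t'}\ge0$ and $z_q^t\ge0$. It receives the full increment $G^{t'+1}-G^{t'}$, and at time $t$ it lies in the linear part of the ReLU. By (E4) there are at least $m/6$ such neurons. Hence for $s\le t$,

$$
\tfrac16(G^t-G^s)\le\mathsf F(z^t,D^t)-\mathsf F(z^t,D^s)\le2(G^t-G^s). \tag{11}
$$

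Since $D^0=0$, (a) follows from (11) and (E2).

For (b), let $\zeta=c\tau\mu\sqrt{\iota(T-s)/T}$, which bounds every $|z_q^T-z_q^s|$. The map $z\mapsto\sigma(z+\epsilon_qD_q^s)-\sigma(z)$ is 1-Lipschitz and has oscillation at most $G^T$. It is constant on each side of $[-G^T,G^T]$. By (E5), the values of $\mathsf F(z,D^s)-\mathsf F(z,0)$ at $z^s$ and $z^T$ therefore differ by at most

$$
c\min\{G^T,\zeta\}\Big(\frac{G^T+\zeta}{\tau\mu}+\frac\iota m\Big)\lesssim\frac{G^T\zeta}{\tau\mu}+\frac\zeta{\sqrt m}.
$$

Combining this with (E3) and (11) gives (b).

For (c), by (11) it suffices to bound $\mathsf F(z^T,D^s)-M^s$. This is zero if $\sigma_n=0$, so assume $\sigma_n>0$. Write $x_q^t=\langle\mathbf w_q^t,\mathbf u\rangle$. The increments $z_q^T-z_q^s$ are independent of $\mathbf W^s$. They are i.i.d. copies of a centered Gaussian $Z$ with variance at most $\tau^2\mu^2$. By Gaussian concentration, with high probability,

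$$
\mathsf F(z^T,D^s)-M^s\le\frac1m\sum_q\epsilon_q\phi(|x_q^s|)+c\tau\mu\sqrt{\iota/m}.
$$

Here $\phi(|x|)=\mathbb E\,\sigma(x+Z)-\sigma(x)=\mathbb E\,\sigma(Z-|x|)$. The function $\phi$ is nonincreasing and 1-Lipschitz, with values in $[0,\tau\mu]$.

We now couple the $|x_q^t|$ to independent walks. For $a\ge0$, let $\mathsf Q_a$ be the quantile function of $|a+\mathcal N(0,\eta^2\sigma_n^2\mu^2)|$. For $a\le a'$ we have $\mathsf Q_a\le\mathsf Q_{a'}\le\mathsf Q_a+a'-a$. Let $\tilde x_q^t$ be the preactivation after gradient step $t$ and before its noise, and define $U_q^t$ by $|x_q^{t+1}|=\mathsf Q_{|\tilde x_q^t|}(U_q^t)$.

Given the data, the past and the current batch, the $U_q^t$ are independent and uniform. So the whole array is i.i.d. uniform and independent of $\mathbf W^0$. The processes defined by $\bar x_q^0=|x_q^0|$ and $\bar x_q^{t+1}=\mathsf Q_{\bar x_q^t}(U_q^t)$ are therefore i.i.d. over $q$.

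If $\epsilon_q=1$, then $|\tilde x_q^t|\ge|x_q^t|$, and induction gives $|x_q^t|\ge\bar x_q^t$. If $\epsilon_q=-1$, then $|\tilde x_q^t|\le\max\{|x_q^t|,1\}$ by (10), and induction gives $|x_q^t|\le\bar x_q^t+1$. Hence

$$
\frac1m\sum_q\epsilon_q\phi(|x_q^s|)\le1+\frac1m\sum_q\epsilon_q\phi(\bar x_q^s).
$$

The last sum has mean zero. By Hoeffding's inequality it is $O(\tau\mu\sqrt{\iota/m})$ with high probability. ∎

**Lemma B.4 (Interference).** *For a suitable constant $c$, put $\lambda=c\iota^2(\sigma_pX+\sigma_p^2A)$ and $\beta=c\iota^2\sigma_p^2\sqrt d\,A$. Then*

$$
\sum_{l:\,\chi_l>2\lambda}\chi_l^2\le4\beta^2,\qquad\frac1m\|\mathbf W^T-\mathbf Z^T\|_F^2\lesssim\sum_g\mu_g^2A_g^2+\iota(X^2+\sigma_p^2A^2).
$$

*Proof.* Sort the entries of $\mathbf a\in\mathbb R^n$ by decreasing magnitude and cut them into blocks of size $k$. Each entry is at most the average magnitude in the previous block. So the Euclidean norms of the blocks sum to at most $\|\mathbf a\|+\|\mathbf a\|_1/\sqrt k$. Apply (E6) blockwise, first with $k=d$ and then with $k=|I|\le d$:

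$$
\|\boldsymbol\Xi\mathbf a\|\lesssim\sqrt\iota\,\sigma_p(\sqrt d\|\mathbf a\|+\|\mathbf a\|_1),\qquad\|(\boldsymbol\Gamma\mathbf a)_I\|^2\lesssim\iota^2\sigma_p^4d\,(|I|\|\mathbf a\|^2+\|\mathbf a\|_1^2).
$$

The first inequality and (7) give the bound on $\mathbf W^T-\mathbf Z^T$.

Fix $q$. Let $\mathbf a(J)=(\epsilon_{q,y_k}a_{q,k}(J))_k$, and let $\mathbf a$ be this vector for the full time range. Every initial time segment is a disjoint union of dyadic intervals, at most one from each of at most $\iota$ levels. So $\chi_{q,l}$ is at most the sum over levels of $\max_J|(\boldsymbol\Gamma\mathbf a(J))_l|$.

At one level, partition $I$ into sets $I_J$ according to the maximizing interval. The sign of each coordinate of $\mathbf a(J)$ does not depend on $J$. Hence $\|\mathbf a(J)\|\le\|\mathbf a\|$ and $\sum_J\|\mathbf a(J)\|_1\le A$, and so

$$
\sum_J\|(\boldsymbol\Gamma\mathbf a(J))_{I_J}\|^2\lesssim\iota^2\sigma_p^4d\,(|I|\|\mathbf a\|^2+A^2).
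$$

Sum over levels with the triangle inequality, then average the squares over $q$. This gives $(\sum_{l\in I}\chi_l^2)^{1/2}\le\lambda\sqrt{|I|}+\beta$ whenever $|I|\le d$.

If $\chi_l>2\lambda$ on $I$, it follows that $(\sum_{l\in I}\chi_l^2)^{1/2}\le2\beta$. Such a set cannot have size $d$, because $\lambda\sqrt d\ge\beta$. So we may take $I=\{l:\chi_l>2\lambda\}$. ∎

**Lemma B.5 (Self-correction).** *Let $\omega_l=\sqrt\iota(\nu+\chi_l)$. For every example $l$ and every set $J$ of times,*

$$
\sum_{t\in J}\alpha_l^t(N_l^t+1)\ge c\,\frac{\sigma_p^2d}m\sum_qa_{q,l}(J)^2-c'\min\Big\{\omega_la_l(J),\frac{\omega_l^2}{\sigma_p^2d}\Big\}.
$$

*Call $t$ late for $l$ if $\tau_t\|\boldsymbol\xi_l\|\ge100\chi_l$. At each late time, at least $m/7$ neurons are active on $\boldsymbol\xi_l$.*

*Proof.* Split $J$ into its late times $J_1$ and the remaining times $J_2$.

*Late times.* At most $m/100$ neurons have $\chi_{q,l}>10\chi_l$. So for late $s\le t$, (E4) gives at least $m/7$ neurons with $\epsilon_q=1$ for which the first and third terms of (8) have a nonnegative sum at both times. These neurons are active at both times. Arguing as for (11),

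$$
N_l^t\ge\hat N_l^t-2\chi_l+\tfrac17\|\boldsymbol\xi_l\|^2\sum_{s\in J_1,\,s<t}\alpha_l^s\qquad(t\in J_1).
$$

Multiply by $\alpha_l^t$ and sum over $t$. With $b_1=a_l(J_1)$, (E2) and (10) give

$$
\sum_{t\in J_1}\alpha_l^t(N_l^t+1)\ge\tfrac1{14}\|\boldsymbol\xi_l\|^2b_1^2-c\omega_lb_1 .
$$

*Other times.* For $t\in J_2$, (E2) gives $|\langle\mathbf z_q^t,\boldsymbol\xi_l\rangle|\lesssim\sqrt\iota\chi_l$. Since $\sigma(x)=x\,\mathbb 1[x\ge0]$, (8) yields

$$
N_l^t\ge\frac1m\sum_qI_{q,l}^t\big(\|\boldsymbol\xi_l\|^2a_{q,l}^t-c\sqrt\iota\chi_l-\chi_{q,l}\big).
$$

Again multiply by $\alpha_l^t$ and sum. With $b_2^2=\frac1m\sum_qa_{q,l}(J_2)^2$, (10) and Cauchy–Schwarz give

$$
\sum_{t\in J_2}\alpha_l^t(N_l^t+1)\ge\tfrac12\|\boldsymbol\xi_l\|^2b_2^2-c\omega_lb_2 .
$$

*Combining.* Let $b=b_1+b_2$. Then $b\le2a_l(J)$ and $\frac1m\sum_qa_{q,l}(J)^2\le4b^2$. The two lower bounds add up to at least $\|\boldsymbol\xi_l\|^2b^2/28-c\omega_lb$. Half of the quadratic term gives the first term of the claim. The remainder is at least $-2c\omega_la_l(J)$. By completing the square, it is also at least $-c'\omega_l^2/(\sigma_p^2d)$. ∎

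**Lemma B.6 (Total drift).** *Let $\vartheta=\sigma_p/\mu_*+d^{-1/2}\le2\iota^{-6}$ and $\kappa=K/\mu_*+\tau/\sqrt m\le K\vartheta/\sigma_p$. Then*

$$
\|\mathbf W^T-\mathbf Z^T\|_F\lesssim\iota^{3/2}\sqrt m\,\kappa,\qquad\sum_{l:\,\chi_l>\Delta}\chi_l^2\lesssim\iota^6K^2\vartheta^2\,\frac{\sigma_p^2d}{\mu_*^2}.
$$

*Proof.* Let $Y^2=\sum_g\mu_g^2A_g^2+X^2$, so that $A\le2Y/\mu_*$. Let $\Sigma$ be the sum, over all pairs $(t,l)$, of $\alpha_l^t$ times the margin of $l$ at time $t$. Margins above $\iota$ contribute at most $\eta T\iota e^{-\iota}\le R^{-2}\le\kappa^2$. Hence $\Sigma\le\iota A+\kappa^2$.

By Lemma B.3(a) and (10), the feature part of $\Sigma$ is at least $\sum_g(\mu_g^2A_g^2/12-c\sqrt\iota K_gA_g)$.

For the noise part, apply Lemma B.5 over all times. Use the first entry of the minimum when $\chi_l\le\max\{\nu,2\lambda\}$, and the second entry otherwise. By Lemma B.4, the noise part is at least

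$$
cX^2-A-c'\sqrt\iota(\nu+\lambda)A-c'\iota\beta^2/(\sigma_p^2d).
$$

Since $K_g/\mu_g\le\kappa$, these bounds give

$$
Y^2\lesssim\iota\kappa Y+\kappa^2+\iota^{5/2}\sigma_pAX+\iota^5\sigma_p^2A^2 .
$$

As $\sigma_pA\le2\iota^{-6}Y$, the last two terms are absorbed into the left side. Thus $Y\lesssim\iota\kappa$. It follows that $\lambda\lesssim\iota^3K\vartheta$, so $2\lambda\le\Delta$. It also follows that $\beta\lesssim\iota^3K\vartheta\sigma_p\sqrt d/\mu_*$. Both claims now follow from Lemma B.4. ∎

From now on, fix $g=(i,j)$ and write $M=M_g^T$ and $G^t=G_g^t$. Lemma B.3(a) gives $M_-\lesssim\sqrt\iota\,\nu_g$.

**Lemma B.7 (Reduction to the feature margin).** *We have*

$$
\mathcal L_g\lesssim(M_-+\sqrt\iota K)\Psi(M)+K_ge^{-\iota/3},\qquad\mathcal R_g\lesssim\Psi(M)+e^{-\iota},\qquad\Psi(M)\lesssim\mathcal L_g/\Delta+e^{-\iota}.
$$

*If $\nu\ge\iota^2$, then also $\Psi(M)\lesssim\mathcal R_g+e^{-\iota}$.*

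*Proof.* Let $N=f_i(\mathbf W^T,\boldsymbol\xi)$ for a fresh patch. By (4) and Lemma B.6, $|N-f_i(\mathbf Z^T,\boldsymbol\xi)|\le c\iota^2K\vartheta\le\Delta$ outside probability $e^{-\iota}$. Lemma B.2(a) and (5) then give

$$
\mathbb E\,\psi(x+N)\approx\Psi(x)\ \text{ for all }x,\qquad\mathbb P[N<-2\sqrt\iota\,\nu-\Delta]\lesssim e^{-\iota}. \tag{12}
$$

Moreover, $\mathbb EN^2\le2\sigma_p^2\|\mathbf W^T\|_F^2/m\lesssim mK^2$.

The first claim follows from $\ell(x)\le2(1+x_-)\psi(x)$, with Cauchy–Schwarz on the exceptional event in (12). The second follows from $\mathbb 1[x\le0]\le2\psi(x)$. The third follows from $\ell(x)\ge\Delta\psi(x+\Delta)$ and (5). If $\nu\ge\iota^2$, then $\Delta\ge\iota$, so $\psi(x+\Delta)\le\mathbb 1[x\le0]+e^{-\iota}$. This gives the last claim. ∎

### B.3 Proof of Theorem 3.3

Lemma B.7 gives $\mathcal L_g\lesssim\sqrt\iota K_g$ at once. Its exponentially small terms are negligible below, because $\bar L_g\ge K_g/n$.

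If $G^T>12\iota K_g$, then Lemma B.3(a) gives $M\ge\iota K_g$. Hence $\Psi(M)\lesssim e^{-\iota}$, and we are done. So assume $G^T\le12\iota K_g$, and set

$$
\theta=\max\{\Delta,M_-/5\}\le\iota K_g,\qquad p=\Psi(M+5\theta).
$$

Either $\theta=\Delta$ or $p=1/2$. In both cases $\Psi(M)\lesssim p+e^{-\iota}$. Also $M_-+\sqrt\iota K\lesssim\iota^{3/2}\theta$ and $\theta\ge K/\iota$. By Lemma B.7, it suffices to prove

$$
\theta p\lesssim\iota^7\bar L_g. \tag{13}
$$

**Step 1: Discarding atypical examples.** Let $\mathcal E$ be the set of $l\in\mathcal S_g$ with $\chi_l>\theta$ or $\|\boldsymbol\xi_l\|^2a_l^T>\theta$. By Markov's inequality and Lemma B.6,

$$
\theta|\mathcal E|\lesssim\iota^7K\vartheta^2\frac{\sigma_p^2d}{\mu_*^2}+\frac{\sigma_p^2d}{\mu_g^2}G^T\lesssim\iota^7K_gQ_g. \tag{14}
$$

For $h\in[T]$, define

$$
e_h=b\sqrt{h/T}-\tfrac16(G^T-G^{T-h}),\qquad b=c\,\iota^{3/2}K_g,
$$

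with $c$ large. By Lemma B.3(b), (9) and (E3), every $l\in\mathcal S_g\setminus\mathcal E$ satisfies

$$
M_g^{T-h}+N_l^{T-h}\le M+\hat N_l^T+4\theta+e_h. \tag{15}
$$

**Step 2: Backward induction.** Suppose that $V\in(0,T/2]$ has the property

$$
e_h\le\theta\ \Longrightarrow\ G^{T-h+1}-G^{T-h}\ge6V/T\qquad\text{for all }h\in[T]. \tag{16}
$$

We claim that

$$
\theta V\lesssim\iota^3K_g^2. \tag{17}
$$

This is clear if $\theta V\le b^2/2$, so assume the opposite. If $e_1,\dots,e_{h-1}\le\theta$, then

$$
e_h\le b\sqrt{\frac hT}-\frac{V(h-1)}T\le\frac{b^2}{4V}+\frac VT\le\theta .
$$

By induction, $e_h\le\theta$ for every $h$. Hence $6V\le G^T\le12\iota K_g$, and (17) follows from $\theta\le\iota K_g$.

**Step 3: Conclusion.** If $n\gamma_gp\le c(|\mathcal E|+\iota)$ for a large constant $c$, then (14) gives (13). Otherwise, whenever $e_h\le\theta$, combine (6), (15) and Lemma B.2(b) to get

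$$
G^{T-h+1}-G^{T-h}\gtrsim\frac{\eta\bar\Lambda_g\mu_g^2}{mn}\big(cn\gamma_gp-c'\iota-|\mathcal E|\big)\gtrsim\frac{S_gp}T .
$$

So (16) holds with $V=cS_gp$ for a small constant $c$, and $V\le T/2$ by (10). Then (17) gives $\theta p\lesssim\iota^3K_g^2/S_g$, which proves (13). ∎

### B.4 Proof of Theorem 3.5

We will choose $p\in[e^{-\iota/2},1/\iota]$ separately for each part. Define $\theta$ by $\Psi(\theta)=p$. By (5), $\Psi(10\Delta)\gtrsim1$, so $\theta\ge10\Delta$. Also by (5), $\Psi(\theta-3\Delta)\lesssim p$.

Condition 3.4 gives $\tau\mu_g\sqrt{\iota/m}\le\iota^{-4}\Delta$. In particular $M_g^0\le\theta$, by (E2). Let $s\le T$ be the last time with $M_g^s\le\theta$, and let $J=\{t:s<t<T\}$. We will show that

$$
\mu_g^2\sum_{l\in\mathcal S_g}a_l(J)\lesssim\Delta. \tag{18}
$$

Given (18), Lemma B.3(c) and (10) yield $M\le\theta+O(\Delta)$, and hence $\Psi(M)\gtrsim p$. Lemma B.7 then gives

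$$
\mathcal L_g\gtrsim\Delta p,\qquad\text{and}\quad\mathcal R_g\gtrsim p\ \text{ if }\nu\ge\iota^2. \tag{19}
$$

**Exceptional examples.** Call a pair $(t,l)\in J\times\mathcal S_g$ *hard* if $N_l^t\le-2\Delta$. At such a pair, $N_l^t+1\le-\Delta$. Apply Lemma B.5 to the hard times of one example $l$. Their total mass is at most

$$
\frac{c\,\omega_l^2}{\Delta\sigma_p^2d}\lesssim\frac{\iota^3\max\{\Delta,\chi_l\}^2}{\Delta\sigma_p^2d}. \tag{20}
$$

Call $l$ *exceptional* if $\chi_l>\Delta$ or $l\in\mathcal O_g$, and *regular* otherwise. By (20) and Lemma B.6, the hard pairs of exceptional examples contribute to the left side of (18) at most

$$
c\Delta\Big(\iota^{11}\frac{\vartheta^2\mu_g^2}{\mu_*^2}+\iota^7\frac{\mu_g^2}{\sigma_p^2d}\Big)\lesssim\Delta .
$$

The last step uses Condition 3.4, which implies $\vartheta\le2\sigma_p/\mu_*$ and hence $\vartheta\mu_g/\mu_*\le2\iota^{-6}$.

**Part (i).** Take $p=\iota^{-4}\min\{1,\Delta/S_g^0\}$. This is at least $e^{-\iota/2}$, since $S_g^0\le\eta TR^2$.

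A pair that is not hard has margin at least $\theta-2\Delta$, and $\psi(\theta-2\Delta)\le2\Psi(\theta-2\Delta)\lesssim p$. By (E1), these pairs contribute $O(S_g^0p)$ to (18).

By (9), a regular example has margin at least $\theta-2\Delta+\min_t\hat N_l^t$ throughout $J$. By Lemma B.2(c), regular examples contribute $O(\iota^3S_g^0p)$.

Thus (18) holds, and (19) gives $\mathcal L_g\gtrsim\iota^{-6}\min\{K,K^2/S_g^0\}$.

**Part (ii).** Take $p=\iota^{-7}\min\{1,\bar L_g/K\}$, which is at least $\iota^{-7}/n$. Since $\Delta\ge\iota$, pairs with margin above $\Delta$ contribute at most $\eta TR^2e^{-\iota}\le1$ to (18). Every other pair has $N_l^t\le\Delta-\theta$ and so is hard.

It remains to treat such pairs when $l$ is regular. By (9), they satisfy

$$
\hat N_l^t\le3\Delta-\theta\le-\Delta .
$$

By Lemma B.2(c) with $x=\theta-3\Delta$, only $O(\iota^3n\gamma_gp)$ regular examples ever satisfy the first inequality. For each of them we bound the mass of these pairs in two ways.

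First, by (20) it is $O(\iota^3\Delta/(\sigma_p^2d))$.

Second, $|\hat N_l^t|\ge\Delta$ and (E2) force $\tau_t\|\boldsymbol\xi_l\|\ge c\Delta\sqrt{m/\iota}\ge100\chi_l$, so $t$ is late for $l$. Lemma B.5 gives $\|\nabla_l^t\|\ge\|\boldsymbol\xi_l\|/\sqrt{7m}\gtrsim R_g/\sqrt m$. Hence $\alpha_l^t\lesssim\eta\bar\Lambda_g/(mn)$, and the mass is $O(\eta T\bar\Lambda_g/(mn))$.

By (3), the total contribution of these pairs is at most

$$
c\,\iota^3p\min\Big\{\iota^3\Delta\frac{n\gamma_g\mu_g^2}{\sigma_p^2d},\ S_g\Big\}\lesssim\iota^6p\,\Delta\,\frac K{\bar L_g}\le\Delta .
$$

So (18) holds, and (19) gives both lower bounds. The matching upper bounds are Theorem 3.3, since $K_g\asymp K$. ∎

### B.5 Proof of Theorem 3.6

Here $K_g$, $\Delta$, $M_-$ and all $|\hat N_l^T|$ are $O(1)$. We first show that $\psi(M)\lesssim\iota^3/S_g^0$. If $G^T>12\iota K_g$, this holds because $\psi(M)\le e^{-\iota}$.

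Otherwise, use the notation of Section B.3, where now $\theta\asymp1$. By (14), $|\mathcal E|\lesssim\iota^7Q_g\le n\gamma_g/\iota$. Letting $x\to-\infty$ in Lemma B.2(b) shows that each batch contains at least $cn\gamma_g$ examples of $\mathcal S_g\setminus\mathcal E$. When $e_h\le\theta$, their margins at time $T-h$ are at most $M+O(1)$, by (15).

By the first inequality in (6), property (16) therefore holds with $V=cS_g^0\min\{\psi(M),\bar\Lambda_g\}\le T/2$. So (17) gives $V\lesssim\iota^3$. Since $S_g^0\bar\Lambda_g\ge\iota^4$, the minimum must equal $\psi(M)$. This proves $\psi(M)\lesssim\iota^3/S_g^0$.

As $\nu\le1$ and $\psi(M+z)\le e^{|z|}\psi(M)$, we have $\Psi(M)\lesssim\psi(M)$. Lemma B.7 and $e^{-\iota/3}\le1/S_g^0$ give the loss bound.

Finally, $\psi(M)\lesssim1/\iota$ implies $M\ge\log\iota-O(1)$. By (12), the test margin is at least $1$ outside probability $O(e^{-\iota})$. ∎

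### B.6 Proof of Theorem 3.8

(i) The margin does not depend on the order of the patches. By Section B.4, the noise patches that give a nonpositive margin have probability at least $c\iota^{-7}/n\ge e^{-\iota/2}\ge\mathbb P[\mathcal N(0,1)\le-\sqrt\iota]$. Apply (F2) in the range of $\mathbf H$. The $3\sqrt\iota\sigma_p$-neighborhood of this set has probability at least $\mathbb P[\mathcal N(0,1)\le2\sqrt\iota]\ge1-e^{-\iota}$.

(ii) By (E1) and Lemma B.6, the margin is Lipschitz in $\mathbf x$ with constant

$$
O\big(\|\mathbf W^T\|_F/\sqrt m\big)=O\big(\tau\sqrt d+\iota^{3/2}/\mu_*\big).
$$

By Section B.5, the margin is at least $1$ outside probability $O(e^{-\iota})$. Take $\zeta$ to be half the reciprocal of this Lipschitz bound. ∎
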